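# Variational Limits of Constant SGD with Degenerate Gradient Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) with a constant learning rate can serve as an approximate posterior sampler. In the Ornstein-Uhlenbeck model of Mandt, Hoffman and Blei, the best preconditioner is proportional to the inverse covariance of the gradient noise. This inverse does not exist when parameters outnumber data points. We ask how close SGD can then get to the posterior.

In the same model, we minimize the Kullback-Leibler divergence over all symmetric positive-definite preconditioners whose steps do not overshoot. In dimension $D$, we find the minimum up to $O(D\log D)$, for every positive-definite Hessian and every nonzero noise covariance. For noise of rank $r$ it is $\frac{\pi}{3}\sqrt{2D/r}$ per parameter, up to terms logarithmic in $D/r$ and in the noise-to-curvature ratios. If the noise factor has a Gaussian component independent of the Hessian, a random diagonal preconditioner attains this value in expectation, again up to logarithmic terms. For Bayesian linear regression with $N\le D$ observations, the lower bound holds with $r=N$ for the actual minibatch algorithm.

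## 1 Introduction

With a constant learning rate, SGD keeps fluctuating around the optimum. Mandt, Hoffman and Blei (2016, 2017) proposed to treat its stationary distribution as a variational approximation, and to tune the algorithm by minimizing the Kullback-Leibler (KL) divergence to the posterior. For $N$ data points, minibatches of size $S$ and per-example gradient covariance $C$, they obtained the preconditioner

$$H^*=\tfrac{2S}{N}\,C^{-1}.$$

In their Ornstein-Uhlenbeck (OU) model, this choice makes the divergence zero.

Often it cannot be used. The rank of $C$ is at most $N-1$, so $C$ is singular in every overparameterized model. It is also singular in the softmax regression of their experiments, where likelihood gradients sum to zero over the classes. When $C$ is invertible but has small eigenvalues, $H^*$ prescribes steps so long that the iteration diverges. What is the value of the variational problem in these cases?

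One might expect it to be infinite for singular $C$, but a single source of noise can spread over many directions. Two modes driven by the same noise stay perfectly correlated if they relax at the same rate, and they decorrelate if their rates differ. A preconditioner should therefore separate the rates. However, stability bounds the rates from above, and slow modes receive little variance. We find the best compromise between these effects.

Our contributions are as follows.

- First, we solve the variational problem in the OU model, over symmetric preconditioners that do not overshoot, up to a logarithmic error per parameter. Each eigenvalue of $A^{-1}C$, where $A$ is the Hessian, generates an explicit sequence of levels. The optimal divergence is half the sum of the $D$ lowest levels. For rank $r$, this gives $\frac{\pi}{3}D\sqrt{2D/r}$ up to logarithmic terms per parameter.

- Second, for noise with a Gaussian component independent of the Hessian, we attain the same leading term with independent random learning rates, one per coordinate. The rule uses only the norm of the Hessian and the trace and rank of the noise. We also show that the diagonal rule of Mandt et al. is not KL-optimal in general and can miss the optimum by an unbounded amount.

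- Third, we prove the lower bound for minibatch SGD itself in overparameterized Bayesian linear regression. It holds for the same preconditioners, every design matrix and every centered Gaussian prior.

Section 2 sets up the model, Section 3 proves the results, and Section 4 gives examples. Three supporting proofs are in the appendix.

## 2 The Stationary Distribution under Degenerate Noise

### 2.1 Problem setup

Let $\mathcal L(\theta)=\frac1N\sum_n\ell_n(\theta)$ be a loss on $\mathbb R^D$, with posterior $f\propto e^{-N\mathcal L}$. Given a minibatch gradient $\hat g_S$, constant SGD performs the update

$$\theta_{t+1}=\theta_t-H\hat g_S(\theta_t).\tag{1}$$

The learning rate is absorbed into $H$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $x_+=\max(x,0)$, and every $O(\cdot)$ hides a universal constant.

**Assumption 1 (OU model).** We use the model of Mandt et al. (2016). The loss is $\frac12\theta^\top A\theta$ with $A\succ0$. The gradient noise is Gaussian with constant covariance $C/S$, and Eq. 1 is replaced by its continuous-time limit. The stationary distribution is then $q_H=\mathcal N(0,\Sigma)$, where

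$$HA\Sigma+\Sigma AH=\tfrac1S\,HCH.\tag{2}$$

We allow $C\succeq0$ to have any rank $r\ge1$.

**Assumption 2 (no overshooting).** The matrix $H$ is symmetric and $0\prec H\preceq A^{-1}$. We call such a preconditioner *admissible*.

Assumption 2 places the eigenvalues of $HA$ in $(0,1]$. Some bound of this kind is needed, because Eq. 1 diverges once an eigenvalue exceeds $2$. We study

$$\mathrm{KL}^*=\inf_{H\text{ admissible}}\mathrm{KL}(q_H\,\|\,f).$$

### 2.2 The divergence as a Cauchy determinant

We whiten by the posterior:

$$M=A^{1/2}HA^{1/2},\qquad P=NA^{1/2}\Sigma A^{1/2},\qquad \Gamma=\tfrac{N}{2S}A^{-1/2}CA^{-1/2}.$$

Admissibility becomes $0\prec M\preceq I$, and

$$\mathrm{KL}(q_H\,\|\,f)=\tfrac12\left(\operatorname{Tr}P-D-\log\det P\right).\tag{3}$$

Let $c_1\ge\dots\ge c_r>0$ be the nonzero eigenvalues of $\Gamma$, with orthonormal eigenvectors $v_1,\dots,v_r$. We call the $c_a$ *noise-to-curvature ratios*. The matrix $H^*$ corresponds to $M=\Gamma^{-1}$, so it is admissible exactly when $r=D$ and $c_D\ge1$.

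Eq. 2 reads $MP+PM=2M\Gamma M$. In an eigenbasis of $M$, with eigenvalues $\mu_i$, its solution is

$$P_{ij}=\sqrt{\mu_i\mu_j}\;\Gamma_{ij}K_{ij},\qquad K_{ij}=\frac{2\sqrt{\mu_i\mu_j}}{\mu_i+\mu_j}.\tag{4}$$

Here $K$ is the Gram matrix of the functions $\sqrt{2\mu_i}\,e^{-\mu_it}$ on $t>0$. Thus $P$ is linear and monotone in $\Gamma$. It is also homogeneous of degree one in $H$, and $\operatorname{Tr}P=\operatorname{Tr}(M\Gamma)=\frac N{2S}\operatorname{Tr}(HC)$.

Cauchy's determinant formula gives

$$\det K=\prod_{i<j}\Big(\frac{\mu_i-\mu_j}{\mu_i+\mu_j}\Big)^2=e^{-\mathcal I(\mu)},\qquad \mathcal I(\mu)=\sum_{i\ne j}\phi(\log\mu_i-\log\mu_j),\tag{5}$$

where $\phi(t)=\log\coth(|t|/2)$. The interaction $\mathcal I$ penalizes rates that lie close together. The series $\phi(t)=2\sum_{m\text{ odd}}e^{-m|t|}/m$ shows that $\int_{\mathbb R}\phi=\pi^2/2$.

**Discrete time.** Without the continuous-time limit, the covariance satisfies

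$$P=(I-M)P(I-M)+2M\Gamma M.\tag{6}$$

Solving entry by entry gives Eq. 4 with $(M,\Gamma)$ replaced by $(M(2I-M)^{-1},2\Gamma)$. This substitution is a bijection of the set $0\prec M\preceq I$. The discrete-time Gaussian problem is therefore the same problem with every $c_a$ doubled.

## 3 SGD as Approximate Inference with Degenerate Noise

### 3.1 Optimal preconditioning

For $c>0$ and $k\ge0$, define the *level*

$$E_k(c)=\sqrt{2\pi^2k+(\log c)_+^2}\;-\;\log c.$$

Up to a logarithmic error, $E_k(c)/2$ will be the cost of making a noise direction of strength $c$ serve one more dimension when it already serves $k$. For real $\kappa$, let

$$\Phi(\kappa)=\frac12\min_J\sum_{(a,k)\in J}\big[E_k(c_a)+\kappa\log(k+2)\big],$$

where $J$ ranges over the $D$-element subsets of $\{1,\dots,r\}\times\{0,\dots,D-1\}$.

**Theorem 1 (optimal divergence).** *There is a universal constant $\kappa>0$ such that, under Assumptions 1 and 2, for every $A\succ0$ and every nonzero $C\succeq0$,*

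$$\Phi(-\kappa)\le\mathrm{KL}^*\le\Phi(\kappa).$$

*In particular, $\mathrm{KL}^*$ is half the sum of the $D$ smallest levels $E_k(c_a)$, up to $O(D\log 2D)$.*

Both halves of the proof use the same density of log-rates. For fixed $c$ and $t\ge0$, put

$$V(t)=(t-\log c)_+,\qquad \rho_k(t)=\pi^{-2}\big(E_k(c)-V(t)\big)_+.$$

Direct integration and the identity $V(0)=E_0(c)$ give

$$\int_0^\infty\rho_k=k,\qquad \pi^2\rho_k\le E_k(c)-E_0(c)\le\pi\sqrt{2k}.\tag{7}$$

The lower bound needs a variant of the rational functions of Newman (1964) and Ganelius (1976), which we construct in Appendix A.

**Lemma 1.** *There is a universal $\kappa_0$ with the following property. For every $c>0$ and integer $k\ge0$, there are $\alpha_1,\dots,\alpha_k>0$ such that $\beta(\mu)=\prod_{j=1}^k\frac{\mu-\alpha_j}{\mu+\alpha_j}$ satisfies*

$$\min(1,c\mu)\,\beta(\mu)^2\le(k+2)^{\kappa_0}e^{-E_k(c)}\qquad(0<\mu\le1).$$

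*Proof of the lower bound.* Fix an admissible $H$. Write $P=\sum_aP_a$, where $P_a\succeq0$ is given by Eq. 4 with $\Gamma$ replaced by $c_av_av_a^\top$. Let $s_{a,0}\ge\dots\ge s_{a,D-1}$ be the eigenvalues of $P_a$.

Take $\beta$ from Lemma 1 for the pair $(c_a,k)$. Telescoping the identity

$$1-\frac{(\mu-\alpha)(\nu-\alpha)}{(\mu+\alpha)(\nu+\alpha)}=\frac{2\alpha(\mu+\nu)}{(\mu+\alpha)(\nu+\alpha)}$$

writes $(1-\beta(\mu)\beta(\nu))/(\mu+\nu)$ as a sum of $k$ terms, each a function of $\mu$ times a function of $\nu$. By Eq. 4, the matrix $P_a-\beta(M)P_a\beta(M)$ therefore has rank at most $k$. Weyl's inequality gives

$$s_{a,k}\le\operatorname{Tr}\big(\beta(M)P_a\beta(M)\big)=\sum_i(v_a)_i^2\,c_a\mu_i\,\beta(\mu_i)^2.$$

We have $x\le(1+x)\min(1,x)$ for $x\ge0$, and $\sum_i(v_a)_i^2(1+c_a\mu_i)=1+\operatorname{Tr}P_a$. Lemma 1 now yields

$$s_{a,k}\le z_{a,k}\,(k+2)^{\kappa_0+2}e^{-E_k(c_a)},\qquad z_{a,k}=\frac{1+\operatorname{Tr}P_a}{(k+2)^2}.$$

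Note that $\sum_{a,k}z_{a,k}\le D+\operatorname{Tr}P$.

The matrix $P$ is a sum of rank-one projections with weights $s_{a,k}$. By the Cauchy-Binet formula and Hadamard's inequality,

$$\det P\le\sum_{|J|=D}\ \prod_{(a,k)\in J}s_{a,k}\le e^{-2\Phi(-\kappa_0-2)}\prod_{a,k}(1+z_{a,k})\le e^{-2\Phi(-\kappa_0-2)+D+\operatorname{Tr}P}.$$

The trace cancels in Eq. 3, which leaves $\mathrm{KL}(q_H\|f)\ge\Phi(-\kappa_0-2)-D$. Since $\frac32\log2>1$, this is at least $\Phi(-\kappa_0-5)$. ∎

*Proof of the upper bound.* We first treat one noise direction $v$ of strength $c$ in a space of dimension $n$. Given $t_1,\dots,t_n\ge0$, set

$$\eta=\frac1n\sum_i\min(1,e^{t_i}/c)\le1,\qquad \mu_i=\eta e^{-t_i}\le1.$$

Choose an orthonormal basis in which the squared coordinates of $v$ are $\min(1,e^{t_i}/c)/(n\eta)$. This is possible because these numbers sum to one. Let $M=\operatorname{diag}(\mu_i)$ in this basis. Eqs. 4 and 5 give $P_{ii}=e^{-V(t_i)}/n$, and hence

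$$\operatorname{Tr}P\le1,\qquad-\log\det P=n\log n+\sum_iV(t_i)+\mathcal I(\mu).$$

Draw the $t_i$ independently from the density $\rho_n/n$. By Young's convolution inequality, $\mathbb E\,\mathcal I\le\frac{\pi^2}2\int\rho_n^2$. Therefore

$$\mathbb E\Big[\sum_iV(t_i)+\mathcal I\Big]\le\int_0^\infty\Big(V\rho_n+\frac{\pi^2}{2}\rho_n^2\Big)dt=\int_0^nE_x(c)\,dx.$$

To check the equality, let $n$ vary continuously. Both sides vanish at $n=0$, and by Eq. 7 the derivative of the left side is $\int(V+\pi^2\rho_n)\,\partial_n\rho_n=E_n(c)$.

Since $E_x(c)$ increases in $x$, Eq. 7 bounds the last integral by $\sum_{k<n}E_k(c)+\pi\sqrt{2n}$. So, for a large enough universal $\kappa$, some choice of the $t_i$ satisfies

$$-\log\det P\le\sum_{k<n}\big[E_k(c)+\kappa\log(k+2)\big].\tag{8}$$

For the general case, let $J$ attain $\Phi(\kappa)$. The summands increase strictly in $k$, so $J=\{(a,k):k<n_a\}$ with $\sum_an_a=D$. If $c_a\ge1$, then $n_a\ge1$. Indeed, the pairs $(a,0)$ with $c_a\ge1$ have smaller summands than all others, and there are at most $D$ of them.

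Split $\mathbb R^D$ into orthogonal subspaces, one for each $a$ with $n_a\ge1$, of dimension $n_a$ and containing $v_a$. Define $M$ on each subspace by the construction above. Every $P_a$ then has trace at most one. For $n_a=0$, this follows from $\operatorname{Tr}P_a=c_av_a^\top Mv_a\le c_a<1$.

Thus $\operatorname{Tr}P\le D$, and Eq. 3 gives $\mathrm{KL}(q_H\|f)\le-\frac12\log\det P$. Dropping the terms $P_a$ with $n_a=0$ can only decrease the determinant. What remains is block diagonal, and summing Eq. 8 over the blocks gives the bound $\Phi(\kappa)$. ∎

When the ratios $c_a$ are not extreme, only the rank matters. From now on, let

$$L=\pi\sqrt{2D/r}.$$

**Corollary 1 (noise of rank $r$).** *Under Assumptions 1 and 2,*

$$\frac L3-\frac12\log c_1-O\Big(\log\frac{2D}r\Big)\;\le\;\frac{\mathrm{KL}^*}{D}\;\le\;\frac L3+\frac12\Big(\log\frac1{c_r}\Big)_++O\Big(\log\frac{2D}r\Big).$$

*Hence $\mathrm{KL}^*\sim\frac\pi3D\sqrt{2D/r}$ whenever $D/r\to\infty$ and $\max_a|\log c_a|=o(\sqrt{D/r})$.*

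*Proof.* We use the estimates

$$\pi\sqrt{2k}-\log c\le E_k(c)\le\pi\sqrt{2k}+(\log\tfrac1c)_+,\qquad\sum_{j=0}^{D-1}\pi\sqrt{2\lfloor j/r\rfloor}=\tfrac23DL+O(D).$$

For the upper bound, choose $J$ with second coordinates $\lfloor j/r\rfloor$, $0\le j<D$. For the lower bound, the sorted second coordinates of any $J$ satisfy $k_j\ge\lfloor j/r\rfloor$. The function $\pi\sqrt{2k}-\kappa\log(k+2)$ increases beyond a universal threshold. Its value at $k_j$ is therefore at least its value at $\lfloor j/r\rfloor$ minus $O(1)$. ∎

### 3.2 Random diagonal preconditioning

The preconditioner built above is dense and requires both $A$ and $C$. We now give a much cheaper rule. Draw $u_1,\dots,u_D$ independently and uniformly from $[0,1]$, independently of the problem, and set

$$H_{ii}=\epsilon\,e^{-L(1-\sqrt{u_i})},\qquad\epsilon=\min\Big\{\frac{2DS}{N\operatorname{Tr}C},\ \frac1{\|A\|}\Big\}.\tag{9}$$

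The first entry of the minimum is the optimal scalar rate of Mandt et al. The second makes $H$ admissible.

**Theorem 2 (random learning rates).** *Fix any $A\succ0$, any $B_0\in\mathbb R^{D\times r}$ with $1\le r\le D$, and $\sigma>0$. Let $C=BB^\top$, where $B=B_0+\sigma Z/\sqrt r$ and $Z$ has independent standard normal entries. Under Assumption 1, the diagonal preconditioner of Eq. 9 satisfies*

$$\frac1D\,\mathbb E\,\mathrm{KL}(q_H\|f)\le\frac L3+\frac12\,\mathbb E\log\frac{2S}{N\epsilon\sigma^2}+O\Big(\log\frac{2D}r\Big),$$

*where the expectation is over $Z$ and $u$. Its excess over the best admissible dense preconditioner satisfies*

$$\frac1D\,\mathbb E\big[\mathrm{KL}(q_H\|f)-\mathrm{KL}^*\big]\le\frac12\,\mathbb E\log\frac{\|C\|}{\sigma^2\,\epsilon\,\lambda_{\min}(A)}+O\Big(\log\frac{2D}r\Big).$$

The difficulty is that we choose the diagonal of $H$, whereas $\mathcal I$ depends on the eigenvalues of $HA$. The Hessian might push these back together. The next lemma, proved in Appendix B, bounds this effect uniformly over all Hessians.

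**Lemma 2.** *Let $t_1,\dots,t_D$ be independent with a common bounded density $p$, and let $H_0=\operatorname{diag}(e^{-t_i})$. For every fixed $A\succ0$, the eigenvalues $\mu$ of $H_0^{1/2}AH_0^{1/2}$ satisfy*

$$\mathbb E\,\mathcal I(\mu)\le\frac{\pi^2}2D^2\|p\|_2^2+O\big(D\log(2+D\|p\|_\infty)\big).$$

*Proof of Theorem 2.* Write $H=\epsilon H_0$, with $t_i=L(1-\sqrt{u_i})$, and let $P_0$ be the whitened covariance for $H_0$. Then $P=\epsilon P_0$, and the choice of $\epsilon$ gives $\operatorname{Tr}P\le D$. Hence

$$\mathrm{KL}(q_H\|f)\le-\tfrac D2\log\epsilon-\tfrac12\log\det P_0.\tag{10}$$

Condition on $H_0$ and diagonalize $H_0^{1/2}AH_0^{1/2}=U\operatorname{diag}(\mu)U^\top$. The columns of $A^{1/2}H_0^{1/2}U\operatorname{diag}(\mu)^{-1/2}$ form an orthonormal eigenbasis of $A^{1/2}H_0A^{1/2}$. In this basis, Eq. 4 becomes

$$(P_0)_{ij}=\langle b_i,b_j\rangle K_{ij},$$

where $b_1,\dots,b_D\in\mathbb R^r$ are the rows of $\sqrt{N/(2S)}\,U^\top H_0^{1/2}B$. The columns of that matrix are independent Gaussians with covariance $\frac{N\sigma^2}{2Sr}U^\top H_0U$. Given the earlier rows, $b_j$ is therefore Gaussian with covariance $(d_j/r)I_r$. The numbers $d_j$ do not depend on $Z$, and

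$$\prod_jd_j=\Big(\frac{N\sigma^2}{2S}\Big)^D\det H_0.$$

We integrate out one row at a time. For nonzero $Q\succeq0$ and $b\sim\mathcal N(m,s^2I)$, we have

$$\mathbb E\log(b^\top Qb)\ge\log(s^2\operatorname{Tr}Q)-2.\tag{11}$$

To see this, diagonalize $Q$ and apply concavity of the logarithm, with weights proportional to its eigenvalues. It remains to note that $\mathbb E\log(x+z)^2\ge\mathbb E\log z^2>-2$ for real $x$ and standard normal $z$, because $|x+z|$ stochastically dominates $|z|$.

Let $w_1,\dots,w_D$ be vectors with Gram matrix $K$. Then

$$\Delta(b_1,\dots,b_D):=\det P_0=\big\|(b_1\otimes w_1)\wedge\dots\wedge(b_D\otimes w_D)\big\|^2$$

is a positive-semidefinite quadratic form in each $b_j$ separately. Let $\Delta_j(b_1,\dots,b_j)$ be its average when the remaining rows are replaced by independent, uniformly chosen coordinate vectors of $\mathbb R^r$. As a quadratic form in $b_j$, the function $\Delta_j$ has trace $r\Delta_{j-1}$. Eq. 11 gives

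$$\mathbb E\log\Delta_j\ge\mathbb E\log\Delta_{j-1}+\log d_j-2.$$

When every row is a coordinate vector, with indices $m_1,\dots,m_D$, the matrix splits into principal submatrices of $K$. Eq. 5 and Jensen's inequality then give

$$\Delta_0=\mathbb E_m\exp\Big(-\sum_{i\ne j}\mathbf 1\{m_i=m_j\}\,\phi(\log\mu_i-\log\mu_j)\Big)\ge e^{-\mathcal I(\mu)/r}.$$

Summing over $j$ and averaging over $H_0$, we obtain

$$-\mathbb E\log\det P_0\le D\log\frac{2S}{N\sigma^2}+D\,\mathbb Et_1+\frac1r\,\mathbb E\,\mathcal I(\mu)+2D.$$

The density of $t_1$ is $p(t)=2(L-t)/L^2$ on $[0,L]$. It has mean $L/3$, and $\|p\|_2^2=4/(3L)$ and $\|p\|_\infty\le1$. Since $L^2=2\pi^2D/r$, Lemma 2 bounds the interaction term by $DL/3+O(\frac Dr\log(2+D))$. Also, $\frac1r\log(2+D)=O(\log(2D/r))$. Thus

$$-\frac1{2D}\,\mathbb E\log\det P_0\le\frac L3+\frac12\log\frac{2S}{N\sigma^2}+O\Big(\log\frac{2D}r\Big).\tag{12}$$

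With Eq. 10, this proves the first claim. The second follows from Corollary 1 and the bound $c_1\le N\|C\|/(2S\lambda_{\min}(A))$. ∎

### 3.3 Implications for overparameterized regression

For a Gaussian posterior, the lower bound depends only on second moments. This lets us remove Assumption 1.

**Theorem 3 (minibatch SGD).** *Consider the model $y_n\sim\mathcal N(x_n^\top\theta,1)$, with any design $X\in\mathbb R^{N\times D}$, $D\ge N$, and any prior $\mathcal N(0,\Lambda^{-1})$, $\Lambda\succ0$. Run Eq. 1 on the losses*

$$\ell_n(\theta)=\tfrac12(y_n-x_n^\top\theta)^2+\tfrac1{2N}\theta^\top\Lambda\theta,$$

*drawing $S$ indices uniformly with replacement at each step. If $H$ is admissible for $A=(X^\top X+\Lambda)/N$, then every stationary distribution $q$ satisfies*

$$\frac1D\,\mathrm{KL}(q\|f)\ge\frac\pi3\sqrt{\frac{2D}N}-\frac12\log(1+\|y\|^2)-O(\log2D).$$

*If $q$ has finite second moments, the same bound holds for the Gaussian with its mean and covariance.*

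*Proof.* Finite divergence from a Gaussian implies finite second moments, so we may assume these exist. Stationarity forces the mean of $q$ to be the posterior mode $\theta^*$.

Given $\theta$, the gradient noise has mean zero and covariance $C(\theta)/S$, where

$$C(\theta)\preceq\frac1N\sum_n(y_n-x_n^\top\theta)^2x_nx_n^\top.$$

The whitened covariance $P$ of $q$ therefore satisfies Eq. 6 exactly, with $C=\mathbb E_qC(\theta)$. This matrix has rank at most $N$. If it is zero, the divergence is infinite. Gaussians maximize entropy at fixed covariance, so it suffices to bound the right side of Eq. 3 from below.

Suppose first that $\operatorname{Tr}P\ge10D^2$. Since $\log s\le s/2$, Eq. 3 is at least $\frac14\operatorname{Tr}P-\frac D2\ge2D^2$, which exceeds the claimed bound.

Otherwise, we use $x_n^\top(NA)^{-1}x_n\le1$ and $2N\mathcal L(\theta^*)\le2N\mathcal L(0)=\|y\|^2$ to obtain

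$$\operatorname{Tr}(A^{-1}C)\le\mathbb E_q\|y-X\theta\|^2\le2N\,\mathbb E_q\mathcal L(\theta)\le\|y\|^2+\operatorname{Tr}P.$$

The largest eigenvalue of $2\Gamma$ is thus at most $N(\|y\|^2+10D^2)$. The substitution below Eq. 6 and Corollary 1 complete the proof. ∎

For bounded labels and $D\gg N\log^2D$, the divergence per parameter therefore tends to infinity under every admissible preconditioner and every minibatch size.

## 4 Examples

The following examples use Assumption 1.

**Two correlated coordinates.** Corollary 1 of Mandt et al. (2016) states that the best diagonal preconditioner is $H_{ii}=2S/(NC_{ii})$. Take $N\ge4S$ and

$$A=I,\qquad C=\begin{pmatrix}1&\varrho\\\varrho&1\end{pmatrix},\qquad H=\frac{2S}N\begin{pmatrix}1+\delta&0\\0&1-\delta\end{pmatrix},$$

with $|\varrho|,|\delta|<1$. Eqs. 3 and 4 give

$$\mathrm{KL}(q_H\|f)=-\tfrac12\log\big[(1-\delta^2)\big(1-\varrho^2(1-\delta^2)\big)\big].$$

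Their rule is $\delta=0$, with divergence $-\frac12\log(1-\varrho^2)$. This is unbounded as $|\varrho|\to1$. Whenever $\varrho^2>\frac12$, the choice $1-\delta^2=1/(2\varrho^2)$ is strictly better and gives $\log(2|\varrho|)<\log2$. Two interchangeable coordinates should thus receive different learning rates.

The discrepancy arises because their derivation treats $\det(\Sigma H^{-1})$ as independent of $H$. Their scalar and dense formulas are unaffected.

**Full rank with a decaying spectrum.** Let $r=D$ and $c_a=e^{-a}$. Clipping the eigenvalues of $M=\Gamma^{-1}$ to the admissible range gives $M=I$, with divergence asymptotic to $D^2/4$. The levels are $a+\pi\sqrt{2k}$, and $E^3/(6\pi^2)+O(E^2)$ of them lie below $E$ in the relevant range. Theorem 1 gives the much smaller optimum

$$\mathrm{KL}^*\sim\tfrac38(6\pi^2)^{1/3}D^{4/3}.$$

**Generalized linear models.** In regression, the Hessian and the noise are built from the same features, so Theorem 2 does not apply directly. Suppose the prior is standard normal, its gradient is computed exactly, and each example enters the minibatch independently with probability $S/N<1$. Then

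$$A=\tfrac1N(I+X^\top WX),\qquad C=\tfrac1NX^\top RX.\tag{13}$$

The diagonal matrix $W$ holds the second derivatives of the losses with respect to the linear predictors at the mode. The diagonal matrix $R$ holds the squared first derivatives, multiplied by $1-S/N$. Appendix C proves the following.

**Corollary 2.** *Let $X$ have independent $\mathcal N(0,1/D)$ entries, with $1\le S\le N\le D$. In Eq. 13, let $W$, $R$ and $T\ge1$ be any functions of the data with $0\preceq W\preceq TI$, $T^{-1}I\preceq R\preceq TI$ and $\mathbb E\log T<\infty$. Under Assumption 1, both $\mathbb E\,\mathrm{KL}^*$ and the expected divergence of Eq. 9, with $r=N$, equal*

$$D\Big[\frac\pi3\sqrt{2D/N}+O\big(\mathbb E\log(2TD)\big)\Big].$$

## 5 Related Work

**SGD as approximate inference.** The variational problem, the OU model and the rules for invertible noise are due to Mandt et al. (2016, 2017). The journal version sets singular $C$ aside on the grounds that $\Sigma$ would be singular too. Eqs. 4 and 5 show that it need not be.

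Negrea et al. (2022) justify the OU limit in fixed dimension. Liu et al. (2021) compute stationary covariances at finite learning rates and revisit the KL-optimal scalar rate. Chaudhari and Soatto (2018) report gradient noise of very low rank in deep networks. Ziyin et al. (2023) give a model in which SGD concentrates on a lower-dimensional set, making the divergence infinite. To our knowledge, the optimum over preconditioners under degenerate noise has not been determined before.

**Other samplers.** Welling and Teh (2011) and Ahn et al. (2012) inject noise, which removes the degeneracy. General non-reversible drifts can also produce a prescribed Gaussian from degenerate noise (Guillin and Monmarché, 2016). Both approaches lie outside the class we study.

**Lyapunov equations and rational approximation.** It is well known that Lyapunov equations with low-rank right-hand sides have solutions with rapidly decaying eigenvalues (Penzl, 2000; Antoulas et al., 2002; Beckermann and Townsend, 2017). The Cauchy representation and our rank-reduction step come from this literature. Grubišić and Kressner (2014) prove root-exponential decay for operator equations, and Olshevsky (2016) gives related bounds on control energy.

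For $c\le1$, Lemma 1 is a weaker form of a lemma of Ganelius (1976). The square-root spacing in Eq. 9 is the tapered clustering discussed by Trefethen et al. (2021). Our additions are matching bounds on the divergence for an arbitrary noise spectrum, and a diagonal rule that attains the sharp constant for randomly perturbed noise.

**Random operators.** Lemma 2 uses the spectral averaging behind the estimates of Wegner (1981) and Minami (1996), together with the resampling argument of Combes et al. (2009). We apply these ideas to multiplicative perturbations and track $\|p\|_2$ in place of $\|p\|_\infty$, which preserves the sharp constant.

## 6 Conclusions

We determined how well constant SGD can approximate a posterior when its noise covariance cannot be inverted. In the OU model with admissible preconditioners, noise of rank $r$ costs $\frac\pi3\sqrt{2D/r}$ per parameter, up to logarithmic terms. Random coordinate-wise learning rates attain this value in the settings of Theorem 2 and Corollary 2.

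The bounds are informative when the main term exceeds the logarithmic errors, whose constants we did not optimize. The upper bounds use the Gaussian noise model; for the actual minibatch chain we proved only the lower bound. They also concern stationarity, and the rates in Eq. 9 can be as small as $\epsilon e^{-L}$, so mixing can be slow. The lower bounds do not cover momentum, nonsymmetric or time-varying preconditioners, or steps tuned to the edge of stability.

## Appendix A: The Rational Function

We prove Lemma 1. For $k=0$, the claim follows from $\min(1,c\mu)\le\min(1,c)=e^{-E_0(c)}$.

Let $k\ge1$ and $\delta=\log(k+2)>1$. Define $t_1,\dots,t_k$ by $\int_0^{t_j}\rho_k=j-\frac12$. Every open interval $G\subset[0,\infty)$ contains at least $\int_G\rho_k-1$ of these points.

On $(0,\infty)$, the function $\phi$ is decreasing and is its own inverse. Hence

$$\sum_j\phi(t-t_j)=\int_0^\infty\#\{j:|t-t_j|<\phi(u)\}\,du.$$

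Let $t\ge\delta$ and keep only $u\in[\phi(\delta),\delta]$, so that $\phi(u)\le\delta\le t$. Since $\pi^2\rho_k$ is 1-Lipschitz on $[0,\infty)$, the integrand is at least $2\pi^{-2}\phi(u)(\pi^2\rho_k(t)-\delta)-1$.

Put $\omega=\frac4{\pi^2}\int_{\phi(\delta)}^\delta\phi$, which lies in $[0,1]$. We have $\int_0^{\phi(\delta)}\phi=\delta\phi(\delta)+\int_\delta^\infty\phi$, and $\phi(u)=O(e^{-u})$ for $u\ge1$. Therefore $1-\omega=O(\delta/k)$. By Eq. 7,

$$2\sum_j\phi(t-t_j)\ge\omega\big(\pi^2\rho_k(t)-\delta\big)-2\delta\ge\pi^2\rho_k(t)-O(\delta)\ge E_k(c)-V(t)-O(\delta).$$

Set $\alpha_j=e^{\delta-t_j}$. For $\mu\in(0,1]$, take $t=\delta-\log\mu\ge\delta$. Then

$$\beta(\mu)^2=e^{-2\sum_j\phi(t-t_j)},\qquad\min(1,c\mu)=e^{-V(t-\delta)}\le e^{\delta-V(t)}.$$

The product is at most $e^{-E_k(c)+O(\delta)}$, as required. ∎

## Appendix B: Separation of the Relaxation Rates

We prove Lemma 2. Let $M_0=H_0^{1/2}AH_0^{1/2}$ and $Y=\log M_0$. Write $n(G)=\sum_i\mathbf 1_G(Y)_{ii}$ for the number of eigenvalues of $Y$ in a set $G$.

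**Changing one rate.** By Sylvester's law of inertia, $n((s,\infty))$ is the number of positive eigenvalues of $A-e^sH_0^{-1}$. Increasing $t_i$ subtracts a positive-semidefinite matrix of rank one, so this count drops by zero or one for every $s$. Changing $t_i$ therefore changes the count in any interval $(s,s+h]$ by at most one.

**Averaging over one rate.** Let $\psi\ge0$ be smooth with compact support, and let $\Psi(y)=\int_{-\infty}^y\psi$. With $\Pi_i$ the projection on coordinate $i$, we have $\partial_{t_i}M_0=-\frac12(\Pi_iM_0+M_0\Pi_i)$. Consequently,

$$\partial_{t_i}\operatorname{Tr}\Psi(Y)=\operatorname{Tr}\big(\psi(Y)M_0^{-1}\partial_{t_i}M_0\big)=-\psi(Y)_{ii}.$$

On the other hand, $\operatorname{Tr}\Psi(Y)=\int\psi(s)\,n((s,\infty))\,ds$ varies by at most $\int\psi$ as $t_i$ ranges over $\mathbb R$. Thus

$$\int_{\mathbb R}\psi(Y)_{ii}\,dt_i\le\int\psi.\tag{14}$$

Define the random measure $m_i(G)=\int\mathbf 1_G(Y)_{ii}\,p(t_i)\,dt_i$, which depends only on the other rates. Eq. 14 gives $\int\psi\,dm_i\le\|p\|_\infty\|\psi\|_1$.

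Since $(\psi(Y)_{ii})^2\le(\psi^2)(Y)_{ii}$, the Cauchy-Schwarz inequality and Eq. 14 also give $\int\psi\,dm_i\le\|p\|_2\|\psi\|_2$. By duality, $m=\sum_im_i$ has a density with

$$\|m\|_\infty\le D\|p\|_\infty,\qquad\|m\|_2\le D\|p\|_2.\tag{15}$$

**Counting close pairs.** Fix $h>0$ and let $G_s=(s,s+h]$. Let $n^{(i)}$ be the count after $t_i$ is replaced by an independent copy. Then $n(G_s)-1\le n^{(i)}(G_s)$. Given the other rates, $n^{(i)}$ is independent of $t_i$ and has the law of $n$. Hence

$$\mathbb E\big[n(G_s)(n(G_s)-1)\big]\le\sum_i\mathbb E\big[\mathbf 1_{G_s}(Y)_{ii}\,n^{(i)}(G_s)\big]=\mathbb E\big[m(G_s)\,n(G_s)\big].$$

The integral of the left side over $s$ is

$$Q(h)=\mathbb E\sum_{i\ne j}\big(h-|\log\mu_i-\log\mu_j|\big)_+.$$

Moreover, $\int n(G_s)\,ds=Dh$ and $\mathbb E\int n(G_s)^2\,ds=Q(h)+Dh$. By Eq. 15, the function $s\mapsto m(G_s)$ has supremum at most $Dh\|p\|_\infty$ and $L^2$ norm at most $Dh\|p\|_2$. It follows that

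$$Q(h)\le D^2h^2\|p\|_\infty,\qquad Q(h)\le Dh\|p\|_2\sqrt{Q(h)+Dh}.$$

For nonnegative numbers, $Q^2\le a^2(Q+b)$ implies $Q\le a^2+b$. Combining the two bounds gives

$$Q(h)\le D^2h^2\|p\|_2^2+D\min\big(h,\ D\|p\|_\infty h^2\big).$$

**Summing over scales.** We have $\phi(t)=\int_0^\infty(h-|t|)_+\,\phi''(h)\,dh$, where $\phi''(h)=\cosh h/\sinh^2h>0$. Therefore $\mathbb E\,\mathcal I=\int_0^\infty Q(h)\phi''(h)\,dh$.

The identity $\int_0^\infty h^2\phi''=2\int_0^\infty\phi=\pi^2/2$ gives the main term of the lemma. The bound $\phi''(h)=O(h^{-2}e^{-h/2})$ shows that the remainder is $O(D\log(2+D\|p\|_\infty))$. ∎

## Appendix C: Hessians That Depend on the Noise

We prove Corollary 2. Put $A_0=I/N$ and $B=X^\top/\sqrt N$. Then $A=A_0+BWB^\top$ and $C\succeq BB^\top/T$. The pair $(A_0,B)$ meets the hypotheses of Theorem 2 with $r=N$ and $\sigma^2=1/D$.

Write $H=\epsilon H_0$ as before. Let $\Sigma_0$ and $\Sigma_1$ solve Eq. 2 with preconditioner $H_0$, noise covariance $BB^\top$, and Hessians $A_0$ and $A_1=A$. By Plancherel's theorem,

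$$\Sigma_j=\frac1{2\pi S}\int_{\mathbb R}F_j(\omega)F_j(\omega)^*\,d\omega,\qquad F_j(\omega)=(\mathrm i\omega H_0^{-1}+A_j)^{-1}B.$$

The resolvent identity gives $F_0=F_1(I+WB^\top F_0)$. Since $\|(\mathrm i\omega H_0^{-1}+I/N)^{-1}\|\le N$, we have $\|B^\top F_0\|\le\|X\|^2$. Hence $\Sigma_0\preceq(1+T\|X\|^2)^2\Sigma_1$.

By homogeneity in $H$ and monotonicity in $C$, the actual stationary covariance satisfies

$$\Sigma\succeq\frac{\epsilon}{T(1+T\|X\|^2)^2}\,\Sigma_0.$$

We also have $\det A\ge\det A_0$, $\operatorname{Tr}P\le D$ and $1/\epsilon\le1+T\|X\|_F^2$. Eq. 3 therefore gives

$$\frac1D\mathrm{KL}(q_H\|f)\le-\frac1{2D}\log\det(NA_0\Sigma_0)+\frac12\log T+\frac32\log(1+T\|X\|_F^2).$$

Eq. 12 bounds the expectation of the first term by $L/3+O(\log2D)$. Since $\mathbb E\|X\|_F^2=N$, Jensen's inequality bounds the expectations of the other two by $O(\mathbb E\log(2TD))$.

Finally, $\mathrm{KL}^*\le\mathrm{KL}(q_H\|f)$, and the matching lower bound on $\mathrm{KL}^*$ follows from Corollary 1 with $c_1\le NT\|X\|^2/2$. ∎
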